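# The variance of the conditional kernel and the attainable rates of density estimation from incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A positive $\beta$-Hölder density on $[0,1]$ is estimated at a point from independent observations, all made incomplete by one fixed mechanism. We determine which convergence rates are compatible, on a set of positive measure, with a given order of growth of the variance of the conditional kernel. The lower bound holds for every mechanism and every estimator. Each rate that it permits is attained by the conditional kernel estimator in a suitable random rounding model. Among models in which the variance has a finite limit that does not depend on the kernel, a nonincreasing rate $r_n$ is attainable on a set of positive measure if and only if $\sum_n n^{-2}r_n^{-2-2/\beta}<\infty$. At a single point, or on a set of Hausdorff dimension one, the condition is $n^{\beta/(2\beta+2)}r_n\to\infty$. In both cases the rate is attained under interval censoring type II with a suitable, known inspection density.

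**Keywords and phrases:** Conditional kernel, incomplete data model, interval censoring, lower bound, NPMLE, square function.

## 1. Introduction

The accuracy with which a density can be recovered from incomplete data depends on how the data were made incomplete. Rates are known for many particular mechanisms. Fan [1] found the optimal rates for deconvolution, and Groeneboom, Jongbloed and Witte [2] obtained the rate $n^{-2/7}$ for current status data. For a given mechanism, the minimax risk can under general conditions be expressed through a modulus of continuity [3, 4], which must then be evaluated model by model.

A construction that applies to many models at once is to replace a kernel by its conditional expectation given the observation. Braun, Duchesne and Stafford [5] used it for interval censored data. Yan, Qu, Li and Yuan [6] studied it, with the nonparametric maximum likelihood estimator (NPMLE) plugged in, for five models and for incomplete data in general. They observed that in several models the limiting variance of the conditional kernel does not depend on the kernel. Under a tightness assumption on the NPMLE, which they left unverified, they also stated errors of order $n^{-1/3}$, $(n\log n)^{-1/3}$ and $n^{-2/5}$. This raises the question of how fast any estimator can converge in any model with such a kernel-free variance.

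Here we answer this question for positive Hölder densities on $[0,1]$. Conditioning reduces the variance of a kernel only by discarding information, so an upper bound on that variance gives a lower bound on the estimation error. For smoothness two, the rate $n^{-1/3}$ is impossible at every interior point where the variance has a finite kernel-free limit. At almost every such point, even $(\log n/n)^{1/3}$ is impossible. For each $\varepsilon>0$, on the other hand, the rate $(\log^{1+\varepsilon}n/n)^{1/3}$ is attained in a kernel-free type II interval censoring model. More generally, we find the exact trade-off between the growth of the variance and the rate, and we show that the estimator of [6] attains it in a random rounding model.

The closest earlier results concern mechanisms designed for privacy or compression. The exponent $\beta/(2\beta+2)$ is known under local differential privacy [7, 8] and under a bound on the number of transmitted bits [9, 10]. Butucea et al. [11] shared a privacy budget among resolution levels in order to adapt to $\beta$, and Cai, Chakraborty and Vuursteen [12] proved that such adaptation must cost a logarithmic factor. The idea of a limited total amount of information comes from these works. They constrain the whole mechanism and allow it to depend on $n$. We fix the mechanism, assume only a variance bound at the points of interest, and characterize all attainable rate sequences.

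Section 2 contains the lower bound, the two constructions, and a result on the complete data rate. Section 3 compares them with earlier work. The proofs are in the Appendix.

## 2. The main results

Fix $\beta>0$, and let $m$ be the largest integer smaller than $\beta$. Let $C^\beta$ be the Banach space of functions on $[0,1]$ whose $m$th derivative is Hölder of order $\beta-m$. Let $\mathcal F_\beta$ be the set of strictly positive densities in $C^\beta$. The distribution with density $f$ is denoted by $F$.

A *model* is a Markov kernel $Q$ from $[0,1]$ to an arbitrary measurable space. It does not depend on $f$ or $n$, and estimators may use it. The variable $X$ has density $f$, the conditional law of $Y$ given $X$ is $Q(\cdot|X)$, and we observe i.i.d. copies $Y_1,\dots,Y_n$ of $Y$.

For a function $k$, write $k_{x,h}(s)=h^{-1}k((s-x)/h)$. The conditional kernel and its variance are
$$
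K(x|F,h,Y)=\mathbb E_F[k_{x,h}(X)|Y],\qquad \sigma_h^2(x)=\operatorname{Var}_F K(x|F,h,Y).
$$
With $\hat F_n$ an NPMLE, the conditional kernel estimator of [6] is
$$
f_n(x|\hat F_n)=\frac1n\sum_{i=1}^nK(x|\hat F_n,h,Y_i). \tag{2.1}
$$

A *rate* is a nonincreasing sequence $r_n\in(0,1]$ tending to zero. It is *attainable at* $x\in(0,1)$ if there are real-valued estimators $T_n$ such that
$$
T_n-f(x)=O_p(r_n)\quad\text{under each } f\in\mathcal F_\beta .
$$
No uniformity in $f$ or $x$ is required. Our lower bounds therefore apply to limit theorems stated for each fixed density, as well as to minimax statements.

### 2.1. General incomplete data models

We measure the growth of the variance by a function $w$, and use the following conditions.

(C1). $w:(0,1]\to[1,\infty)$ is nonincreasing, and $hw(h)$ is nondecreasing.

(C2). $k$ is a bounded probability density, bounded away from zero near the origin.

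Condition (C1) covers the range from bounded variance, $w\equiv1$, to the complete data order, $w(h)=1/h$.

**Theorem 1.** *Assume (C1)–(C2). Let $Q$ be any model, $f\in\mathcal F_\beta$, and $r_n$ a rate. Suppose that the set of $x\in(0,1)$ at which both $\sigma_h^2(x)=O(w(h))$ and $r_n$ is attainable is not a Lebesgue null set. Then*
$$
S(h):=\sum_{n=1}^\infty\frac{1}{n^2\,(h\vee r_n^{1/\beta})^{2\beta+2}}=O(w(h)),\qquad h\to0. \tag{2.2}
$$

**Remark 1.** (1) For $w\equiv1$, condition (2.2) is
$$
\sum_{n=1}^\infty n^{-2}\,r_n^{-2-2/\beta}<\infty. \tag{2.3}
$$

(2) For $w(h)=h^{-\alpha}$ with $0<\alpha\le1$, it is $\liminf_n n^{\beta/(2\beta+2-\alpha)}r_n>0$.

(3) The rate $n^{-\beta/(2\beta+2)}$ satisfies (2.2) if and only if $\log(1/h)=O(w(h))$.

These three statements follow from (A.1) and (A.2) in the Appendix.

### 2.2. Random rounding

In this model a random number of binary digits of $X$ is recorded. Let $\mathcal D_l$ be the set of intervals $[i2^{-l},(i+1)2^{-l})\subset[0,1)$. Let $J\in\{0,1,\dots,\infty\}$ be independent of $X$. We observe the interval $Y\in\mathcal D_J$ that contains $X$, with $Y=\{X\}$ when $J=\infty$.

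The likelihood $\prod_iF(Y_i)$ factorizes, as is usual for nested missingness [13]. For a dyadic interval $I$ with halves $I^-$ and $I^+$, put
$$
\nu(I)=\#\{i:Y_i\subset I\},\qquad M_I=\nu(I^-)+\nu(I^+),\qquad \theta_I=F(I^-)/F(I).
$$
The likelihood equals $\prod_I\theta_I^{\nu(I^-)}(1-\theta_I)^{\nu(I^+)}$. Hence an NPMLE is given by
$$
\hat F_n(I^-)=\hat\theta_I\hat F_n(I),\qquad
\hat\theta_I=\begin{cases}\nu(I^-)/M_I,&M_I>0,\\ 1/2,&M_I=0.\end{cases} \tag{2.4}
$$
These ratios define a probability measure, because on each sufficiently short dyadic interval they give either the uniform law or a point mass at an exact observation. We use this version in (2.1), with a kernel satisfying the following condition.

(C3). $k$ is Lipschitz, vanishes outside $[-1,1]$, and satisfies $\int k=1$ and $\int u^ik(u)\,du=0$ for $1\le i\le m$.

For $\beta\le2$ the Epanechnikov kernel satisfies both (C2) and (C3).

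**Theorem 2.** *Assume (C1), and let the rate $r_n$ satisfy (2.2). There is a law of $J$ for which the following hold for every $f\in\mathcal F_\beta$.*

*(i). For every bounded integrable $k$, $\ \sup_x\sigma_h^2(x)\le Cw(h)$ for $0<h\le1$.*

*(ii). Assume (C3), and let the bandwidth $h_n$ be the power of two in $[r_n^{1/\beta},2r_n^{1/\beta})$. Then, for all large $n$,*
$$
\sup_{x\in[h_n,1-h_n]}\mathbb E\big(f_n(x|\hat F_n)-f(x)\big)^2\le Cr_n^2 .
$$
*The constants depend on $f$ only through $\min f$ and its $C^\beta$ norm.*

Thus (2.2) is both necessary and sufficient. If a rate is attainable on a non-null set in any model with a given variance bound, the conditional kernel estimator attains it in a rounding model with a variance bound of the same order.

### 2.3. Kernel-free models and interval censoring type II

We call a model *kernel-free at $x$ under $f$* if $\sigma_h^2(x)$ has a finite limit as $h\to0$, and this limit is the same for all symmetric $C^\infty$ densities $k$ supported in $[-1,1]$.

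In the type II model, the inspection times $0\le U<V\le1$ are independent of $X$ and have a known joint density $g$. We observe $Y=(U,V,\delta,\gamma)$, where $\delta=1_{[X\le U]}$ and $\gamma=1_{[U<X\le V]}$.

**Theorem 3.** *Let $r_n$ be a rate.*

*(i). The following are equivalent.*

- *(a). In some model, $r_n$ is attainable at a point where the model is kernel-free under some $f\in\mathcal F_\beta$.*
- *(b). $n^{\beta/(2\beta+2)}r_n\to\infty$.*
- *(c). There is a type II model, kernel-free at every $x\in(0,1)$ under every $f\in\mathcal F_\beta$, in which $r_n$ is attainable on a set of Hausdorff dimension one.*

*(ii). The following are equivalent.*

- *(a). For some model and some $f\in\mathcal F_\beta$, the rate $r_n$ is attainable on a non-null set of points where the model is kernel-free under $f$.*
- *(b). The series condition (2.3) holds.*
- *(c). There is a type II model, kernel-free at every $x\in(0,1)$ under every $f\in\mathcal F_\beta$, in which $r_n$ is attainable at every $x\in(0,1)$.*

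**Remark 2.** (1) Part (i) shows that Theorem 1 fails if its non-null set is replaced by a set of full Hausdorff dimension.

(2) The type I model with an inspection density, and the type II model with bounded $g$, are kernel-free at every interior point (Lemma 4). In these models no estimator has error $O_p(n^{-1/3})$ for all $f\in\mathcal F_2$. The rates $n^{-1/3}$, $n^{-2/5}$ and $(n\log n)^{-1/3}$, which Theorems 1 and 2 of [6] give under the tightness condition (C7) there, therefore cannot hold throughout this class.

(3) Formula (A.8) of [6] retains a factor $h^{-1}$ that the preceding change of variables removes. The constant $\sigma^2$ displayed there is the limit of $\mathbb EK^2$ itself. This is why our definition has no normalization in $h$.

### 2.4. The complete data rate

Theorem 6 of [6] also considers models in which $h\sigma_h^2(x)$ has a positive limit. We identify this limit in every model. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put
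$$
\rho(x)=P(X'=X\mid X=x).
$$
Then $\rho=0$ almost everywhere exactly when the law of $X$ given $Y$ almost surely has no atoms. For double censoring, $\rho(x)=P(U<x\le V)$. For multiplicative censoring, $\rho$ is the probability of an exact observation.

**Theorem 4.** *(i). In any model, for $f\in\mathcal F_\beta$ and almost every $x$,*
$$
\lim_{h\to0}h\sigma_h^2(x)=\rho(x)f(x)\int k^2
$$
*for every bounded density $k$ supported in $[-1,1]$.*

*(ii). At almost every $x$ with $\rho(x)=0$, every attainable rate satisfies $n^{\beta/(2\beta+1)}r_n\to\infty$.*

*(iii). Every rate with $n^{\beta/(2\beta+1)}r_n\to\infty$ is attainable at all $x\in(0,1)$ in a rounding model with $\rho=0$.*

### 2.5. Summary

For $\beta=2$, the table gives the necessary and sufficient condition for $r_n$ to be attainable in some model of each kind.

| Restriction on the model | Set of points | Condition on $r_n$ |
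|---|---|---|
| Bounded variance, or kernel-free | Not null | $\sum n^{-2}r_n^{-3}<\infty$ |
| Kernel-free | One point, or dimension one | $n^{1/3}r_n\to\infty$ |
| Variance $O(h^{-\alpha})$, $0<\alpha\le1$ | Not null | $\liminf n^{2/(6-\alpha)}r_n>0$ |
| No atoms in the law of $X$ given $Y$ | Not null | $n^{2/5}r_n\to\infty$ |

## 3. Discussion

Our results describe the best model in each class, and the examples are built from the prescribed rate and from $\beta$. A particular model, such as the current status model, can be considerably harder.

Theorem 1 also applies to private mechanisms. If $Q(\cdot|s)\le e^\varepsilon Q(\cdot|s')$ for all $s,s'$, then $K\le e^\varepsilon\max f$ under (C2). So (2.3) is necessary for attainability on a non-null set. A private mechanism chosen with knowledge of $n$ attains $n^{-\beta/(2\beta+2)}$ when $\beta$ is known [8], and $(\log n/n)^{\beta/(2\beta+2)}$ when it is not [12]. A single mechanism used for all observations and all sample sizes attains neither rate outside a null set, even when $\beta$ is known.

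The estimator in our type II examples is linear and uses $g$. We have not shown that (2.1) attains the same rates in those examples, which would require an analysis of the NPMLE when the inspection density is unbounded near the diagonal. We have also not treated multivariate data.

## Appendix

The lower bounds have two steps. Lemma 1 shows that an attainable rate requires a certain amount of information at each scale. Lemma 2 bounds the sum of these amounts over the scales by the variance of the conditional kernel. Lemmas 3 and 4 then analyze models that supply the required amounts. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Rates and scales.** For $j\ge0$ define
$$
N_j=\min\{n:r_n\le2^{-j\beta}\},\qquad \tau_j=2^{j(2\beta+2)}/N_j .
$$
Let $j_n=\max\{j:r_n\le2^{-j\beta}\}$ and $h_n=2^{-j_n}$, so that $r_n\le h_n^\beta<2^\beta r_n$. Both $N_j$ and $j_n$ tend to infinity, and
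$$
n\,\tau_{j_n}h_n^{2\beta+2}\ge1,\qquad \tau_j\,2^{-j\alpha}\le\big(N_j\,r_{N_j}^{(2\beta+2-\alpha)/\beta}\big)^{-1}\quad(0\le\alpha\le1). \tag{A.1}
$$
Consequently, $\tau_j2^{-j\alpha}\to0$ if and only if $n^{\beta/(2\beta+2-\alpha)}r_n\to\infty$.

Since $1/N_j=\sum_{n:\,j_n\ge j}1/(n(n+1))$, we also have
$$
\sum_{j\le L}\tau_j=\sum_n\frac1{n(n+1)}\sum_{j\le L\wedge j_n}2^{j(2\beta+2)}\asymp S(2^{-L}). \tag{A.2}
$$
The function $S$ is nonincreasing, and $S(h/2)\le2^{2\beta+2}S(h)$. Hence (2.2) is equivalent to
$$
\sum_{j\le L}\tau_j\le Cw(2^{-L})\quad\text{for all }L\ge0. \tag{A.3}
$$

**An information seminorm.** For a bounded measurable function $a$, let $P_a=\int_0^1Q(\cdot|s)a(s)\,ds$. Then $P_f$ is the law of $Y$, and $dP_a/dP_f=\mathbb E_F[(a/f)(X)|Y]$. Define
$$
\|a\|_{Q,f}^2=\int\Big(\frac{dP_a}{dP_f}\Big)^2dP_f,
$$
and write $\|a\|_Q$ when $f\equiv1$. These are Hilbert seminorms with the following properties.

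- They are monotone: $|a|\le a'$ implies $\|a\|_{Q,f}\le\|a'\|_{Q,f}$.
- By Jensen's inequality, $\|a\|_Q^2\le\int_0^1a^2$.
- Since $\min f\le dP_f/dP_1\le\max f$, the seminorms $\|\cdot\|_{Q,f}$ and $\|\cdot\|_Q$ are equivalent.
- $\mathbb E_FK^2(x|F,h,Y)=\|fk_{x,h}\|_{Q,f}^2$.
- For a density $f_1$, the $\chi^2$ divergence of $P_{f_1}$ from $P_f$ is $\|f_1-f\|_{Q,f}^2$.

Fix a symmetric $C^\infty$ density $k^0$ supported in $[-1,1]$, with $k^0(0)>0$. Put
$$
k^1(u)=2k^0(2u),\qquad \bar k=(k^0+k^1)/2,\qquad \psi=k^1-k^0 .
$$
Then $\int\psi=0$, $\psi(0)>0$ and $|\psi|\le2\bar k$.

The first lemma combines Le Cam's two-point method with the category argument of the uniform boundedness principle.

**Lemma 1.** *If $r_n$ is attainable at $x$, there are an integer $b\ge1$ and $c>0$ such that*
$$
\|\psi_{x,2^{b-j}}\|_Q^2\ge c\,\tau_j\quad\text{for all }j\ge2b .
$$

*Proof.* For integers $B\ge1$, let
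$$
\mathcal C_B=\{f\in\mathcal F_\beta:\ P_f^n(|T_n-f(x)|>Br_n)\le1/4\ \text{ for all }n\}.
$$
These sets cover $\mathcal F_\beta$. They are closed in $\mathcal F_\beta$ by Fatou's lemma, since convergence in $C^\beta$ implies convergence of $f(x)$ and convergence of $P_f^n$ in total variation.

The set $\mathcal F_\beta$ is open in the closed hyperplane $\{\int f=1\}$ of $C^\beta$. By Baire's theorem, some $\mathcal C_B$ has an interior point $f_0$. The functions $h^{\beta+1}\psi_{x,h}$ with $h\le x\wedge(1-x)$ have integral zero and are bounded in $C^\beta$. So there is $\varepsilon>0$ such that, for all these $h$,
$$
f_h=f_0+\varepsilon h^{\beta+1}\psi_{x,h}\in\mathcal C_B .
$$

Choose $b$ with $2^{-b}\le x\wedge(1-x)$ and $\varepsilon2^{b\beta}\psi(0)>2B$. For $j\ge2b$, take $h=2^{b-j}$ and $n=N_j$. Then $f_h(x)-f_0(x)>2Br_n$. The event $\{|T_n-f_0(x)|\le Br_n\}$ thus has probability at least $3/4$ under $f_0$ and at most $1/4$ under $f_h$.

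The total variation distance between the two laws of the sample is therefore at least $1/2$, and their $\chi^2$ divergence is at least one. This means $(1+\|f_h-f_0\|_{Q,f_0}^2)^n\ge2$, which gives
$$
n\varepsilon^2h^{2\beta+2}\|\psi_{x,h}\|_{Q,f_0}^2\ge\log2 .
$$
Since $nh^{2\beta+2}=2^{b(2\beta+2)}/\tau_j$, the lemma follows. □

The next lemma makes no assumption on the model away from the set $E$. Its proof adapts the Whitney decomposition and the Marcinkiewicz integral, as used for local square function estimates in harmonic analysis [14].

**Lemma 2.** *Let $L\ge1$ be an integer, and let $E\subset[0,1]$ be closed and nonempty. Suppose that $\|1_{[x-h,x+h]}\|_Q\le\lambda h$ for all $x\in E$ and $h\ge2^{-L}$. Then*
$$
\sum_{j=0}^L\int_E\|\psi_{x,2^{-j}}\|_Q^2\,dx\le C\lambda^2,
$$
*where $C$ depends only on $\psi$.*

*Proof.* Starting from $[0,1)$, bisect an interval $I$ whenever $|I|>2^{-L}$ and $\operatorname{dist}(I,E)<|I|$. Let $\mathcal P$ be the resulting finite partition. The parent of any $I\in\mathcal P$ was bisected, so $I\subset[x-4|I|,x+4|I|]$ for some $x\in E$. Therefore
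$$
\|1_I\|_Q\le4\lambda|I|,\qquad |I|\le2^{-L}\vee\operatorname{dist}(I,E),\qquad I\in\mathcal P. \tag{A.4}
$$
Let $\Pi a=\sum_{I\in\mathcal P}\big(\int_Ia\big)1_I/|I|$. We treat $\Pi\psi_{x,h}$ and $\psi_{x,h}-\Pi\psi_{x,h}$ separately.

Choose Euclidean vectors $\mathbf e_I$ whose Gram matrix is that of the functions $1_I/|I|$ under $\|\cdot\|_Q$. Define $\mathbf e(s)=\sum_I\mathbf e_I1_I(s)$ on $\mathbb R$. Then $|\mathbf e|\le4\lambda1_{[0,1)}$, and
$$
\|\Pi\psi_{x,h}\|_Q=\Big|\int\psi_{x,h}(s)\mathbf e(s)\,ds\Big| .
$$
The Fourier transform of $\psi$ satisfies $|\hat\psi(\xi)|\le C(|\xi|\wedge|\xi|^{-1})$, so $\sum_j|\hat\psi(2^{-j}\xi)|^2\le C$. By Plancherel's theorem,
$$
\sum_{j=0}^L\int_{\mathbb R}\|\Pi\psi_{x,2^{-j}}\|_Q^2\,dx\le C\int|\mathbf e|^2\le C\lambda^2 .
$$

The function $\psi_{x,h}$ is supported in $[x-h,x+h]$ and has Lipschitz constant $Ch^{-2}$. Hence, on $[0,1)$,
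$$
|\psi_{x,h}-\Pi\psi_{x,h}|\le Ch^{-2}\sum_{I:\,\operatorname{dist}(x,I)\le h}|I|\,1_I .
$$
Monotonicity, the triangle inequality and (A.4) give
$$
\|\psi_{x,h}-\Pi\psi_{x,h}\|_Q\le C\lambda D(x,h),\qquad D(x,h)=h^{-2}\sum_{I:\,\operatorname{dist}(x,I)\le h}|I|^2 .
$$

Let $x\in E$ and $h\ge2^{-L}$. By (A.4), every interval in this sum has $|I|\le h$, and so lies in $[x-2h,x+2h]$. Thus $D(x,h)\le4$. Also, a given $I$ with $|I|\le h$ enters the sum only for $x$ in a set of measure at most $3h$. It follows that
$$
\sum_{j=0}^L\int_ED^2(x,2^{-j})\,dx\le12\sum_{I\in\mathcal P}|I|^2\sum_{j:\,2^{-j}\ge|I|}2^j\le24 .
$$
Combining the two parts proves the lemma. □

**Proof of Theorem 1.** Put $w(h)=w(1)$ for $h>1$, and let $x$ belong to the set in the theorem. Since $0\le\mathbb EK\le\max f$, we have
$$
\|k_{x,h}\|_Q^2\le C\|fk_{x,h}\|_{Q,f}^2=O(w(h)).
$$
By (C2), there is $c\le1$ with $k\ge c$ on $[-c,c]$. Then $1_{[x-h,x+h]}\le c^{-2}h\,k_{x,h/c}$. Because $w$ is nonincreasing and indicators have seminorm at most one, there is an integer $B$ such that
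$$
\|1_{[x-h,x+h]}\|_Q^2\le Bh^2w(h)\quad\text{for all }h>0. \tag{A.5}
$$
By Lemma 1, after increasing $B$ if necessary, there is an integer $b$ such that
$$
\|\psi_{x,2^{b-j}}\|_Q^2\ge\tau_j/B\quad\text{for all }j\ge2b. \tag{A.6}
$$

Let $E_{b,B}$ be the set of all $x\in[0,1]$ satisfying (A.5) and (A.6). It is closed, since $\|\cdot\|_Q$ is dominated by the $L_2$ norm and translation is continuous in $L_2$. These countably many sets cover a set that is not null, so one of them, say $E$, has measure $|E|>0$.

Lemma 2 with $\lambda^2=Bw(2^{-L})$ gives
$$
\frac{|E|}{B}\sum_{j=2b}^L\tau_j\le CBw(2^{-L})\quad\text{for all }L\ge2b .
$$
As $w\ge1$, this proves (A.3). □

For the rounding model, write $q_l=P(J\ge l)$ and $\mu_l=nq_l2^{-l}$. For a random variable, $\|\cdot\|_p$ denotes its $L_p$ norm.

**Lemma 3.** *Assume (C3), $f\in\mathcal F_\beta$, and $q_{l+1}\ge q_l/3$ for all $l$. If $h=2^{-j}$ and $\mu_j\ge1$, then for all $x$,*
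$$
\Big\|\int k_{x,h}\,d(\hat F_n-F)\Big\|_2\le C\big(\mu_j^{-1/2}+h^\beta\big).
$$
*The constant depends only on $k$, $\beta$, $\min f$ and the $C^\beta$ norm of $f$.*

*Proof.* We have $2\mu_{l+1}\le\mu_l\le6\mu_{l+1}$. Let $L\ge j$ be the last index with $\mu_L\ge1$. Then $\mu_L<6$, and $\mu_l\ge2^{L-l}$ for $l\le L$.

*Step 1: decomposition.* Put $a=k_{x,h}$, $a_I=\mathbb E_F[a(X)|X\in I]$ and $d_I=a_{I^-}-a_{I^+}$. Define $Z_l=\sum_{I\in\mathcal D_l}\hat F_n(I)a_I$. Then $Z_0=\int a\,dF$, and
$$
Z_{l+1}-Z_l=\sum_{I\in\mathcal D_l}\hat F_n(I)(\hat\theta_I-\theta_I)\,d_I . \tag{A.7}
$$
Write $t=(l-j)_+$ and $\eta=\beta\wedge1$. At most $3\cdot2^t$ intervals of $\mathcal D_l$ meet the support of $a$. For $I\in\mathcal D_l$ we have $|a_I|\le C2^l$, and the oscillation of $a$ on $I$ is at most $C4^j2^{-l}$. Together with the smoothness and positivity of $f$, this gives
$$
2^{-l}|d_I|\le C4^{-t},\qquad |\theta_I-1/2|\le C2^{-l\eta},\qquad c\le\theta_I\le1-c. \tag{A.8}
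$$

*Step 2: moments.* Let $\mathcal G_l$ be the $\sigma$-field generated by $J_1,\dots,J_n$ and by the intervals of $\mathcal D_l$ containing $X_1,\dots,X_n$. For $I\in\mathcal D_l$, both $\hat F_n(I)$ and $M_I$ are $\mathcal G_l$-measurable. The count $M_I$ is binomial with mean $nq_{l+1}F(I)\ge c\mu_l$. Given $\mathcal G_l$, the counts $\nu(I^-)$, $I\in\mathcal D_l$, are independent and binomial with parameters $(M_I,\theta_I)$.

For $0<u\le1$, Hoeffding's inequality gives
$$
P(|\hat\theta_I-\theta_I|>u)\le2\,\mathbb Ee^{-2M_Iu^2}\le2e^{-c\mu_lu^2}.
$$
Hence, for $p\ge2$,
$$
\|\hat\theta_I-\theta_I\|_p\le C(p/\mu_l)^{1/2}. \tag{A.9}
$$

For $I\in\mathcal D_l$ with $l\le L$, the ratio $\hat F_n(I)/F(I)$ is a product over the ancestors of $I$, at levels $i=0,\dots,l-1$. Each factor has the form $\hat\theta/\theta$ or $(1-\hat\theta)/(1-\theta)$. Apply Hölder's inequality with exponents $p_i=8(L-i)^2$, whose reciprocals sum to less than $1/4$. By (A.8) and (A.9),
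$$
\|\hat F_n(I)\|_4\le F(I)\prod_{i<l}\big(1+C(L-i)2^{-(L-i)/2}\big)\le C2^{-l}. \tag{A.10}
$$

*Step 3: levels $l<L$.* Split (A.7) as $\Delta_l+\Delta_l'$, according as $M_I>0$ or $M_I=0$. Given $\mathcal G_l$, the terms of $\Delta_l$ are independent and centered. For $\Delta_l'$ we use the triangle inequality and $P(M_I=0)^{1/4}\le e^{-c\mu_l}\le C\mu_l^{-1/2}$. With (A.8)–(A.10) and the Cauchy–Schwarz inequality, we obtain
$$
\|\Delta_l\|_2\le C8^{-t/2}\mu_l^{-1/2},\qquad
\|\Delta_l'\|_2\le C2^{-t}2^{-l\eta}\mu_l^{-1/2}. \tag{A.11}
$$

*Step 4: the remaining levels.* For $I\in\mathcal D_L$, let $\hat F^I$ be the probability measure on $I$ defined by the ratios (2.4) inside $I$. Put $\xi_I=\int a\,d\hat F^I-a_I$. Then
$$
\int a\,d\hat F_n-Z_L=\sum_{I\in\mathcal D_L}\hat F_n(I)\,\xi_I .
$$
Each $\xi_I$ depends only on the observations with $X_i\in I$, so these variables are independent given $\mathcal G_L$. They satisfy $|\xi_I|\le C4^j2^{-L}$, and they vanish unless $I$ meets the support of $a$.

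Telescoping inside $I$ gives the uniformly convergent series
$$
\xi_I=\sum_{l\ge L}\ \sum_{I'\in\mathcal D_l,\ I'\subset I}\hat F^I(I')(\hat\theta_{I'}-\theta_{I'})\,d_{I'} .
$$
Conditioning the $l$th term on $\mathcal G_l$ leaves only the intervals with $M_{I'}=0$. So (A.8) implies
$$
|\mathbb E[\xi_I|\mathcal G_L]|\le C4^j2^{-L(1+\eta)}.
$$

Now define
$$
\Delta_L=\sum_I\hat F_n(I)\big(\xi_I-\mathbb E[\xi_I|\mathcal G_L]\big),\qquad
\Delta_L'=\sum_I\hat F_n(I)\,\mathbb E[\xi_I|\mathcal G_L].
$$
With $t=L-j$, (A.10) gives $\|\Delta_L\|_2\le C8^{-t/2}$ and $\|\Delta_L'\|_2\le C2^{-t}2^{-L\eta}$. Since $\mu_L<6$, the bounds (A.11) hold for $l=L$ too.

*Step 5: summation.* We have $\int a\,d(\hat F_n-F)=\sum_{l\le L}(\Delta_l+\Delta_l')$. For $l\le j$ we have $\mu_l^{-1}\le2^{l-j}\mu_j^{-1}$, so these levels contribute at most $C\mu_j^{-1/2}$.

For $j<l\le L$ we have $\mu_l^{-1}\le1\wedge(6^t\mu_j^{-1})$. Therefore
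$$
\|\Delta_l\|_2\le C(3/4)^{t/2}\mu_j^{-1/2},\qquad
\|\Delta_l'\|_2\le\begin{cases}C2^{-t}h^\beta,&\beta\le1,\\ C(\sqrt6/4)^t\mu_j^{-1/2},&\beta>1.\end{cases}
$$
These bounds are summable in $t$, which proves the lemma. □

**Proof of Theorem 2.** By (A.3) and (C1),
$$
\tau_i2^{-i}\le C2^{-j}w(2^{-j})\quad\text{for all }i\ge j\ge0. \tag{A.12}
$$
We may therefore define
$$
q_l=c_0\sup_{i\ge0}\tau_i2^{-i}3^{-(l-i)_+}, \tag{A.13}
$$
with $c_0>0$ chosen so that $q_0=1$. Then $q_l/3\le q_{l+1}\le q_l$. Let $P(J\ge l)=q_l$.

(i). For each $i$ we have $\sum_l2^{l-i}3^{-(l-i)_+}\le4$. Separate the indices $i\le j$ and $i>j$ in (A.13), and use (A.3) and (A.12). This gives
$$
\sum_{l\le j}2^lq_l\le4c_0\sum_{i\le j}\tau_i+Cw(2^{-j})\le Cw(2^{-j}).
$$
Let $2^{-j-1}<h\le2^{-j}$. Boundedness and integrability of $k$ give $|K|\le C2^{J\wedge j}$. Also, $\mathbb E[\,|K|\mid J]\le\int|k_{x,h}|f\le C$. Hence
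$$
\mathbb EK^2\le C\,\mathbb E\,2^{J\wedge j}\le C\sum_{l\le j}2^lq_l\le Cw(h).
$$

(ii). For bounded $a$, consider the probability measures proportional to $(1+\varepsilon a)\,d\hat F_n$. The log-likelihood is maximal at $\varepsilon=0$, so its derivative there is zero. This is the self-consistency identity [15]:
$$
\frac1n\sum_i\mathbb E_{\hat F_n}[a(X)|Y_i]=\int a\,d\hat F_n .
$$
In particular, $f_n(x|\hat F_n)=\int k_{x,h_n}\,d\hat F_n$.

By (A.13) and (A.1),
$$
\mu_{j_n}\ge c_0n\tau_{j_n}h_n^2\ge c_0h_n^{-2\beta},
$$
which exceeds one for large $n$. Lemma 3 bounds the $L_2$ norm of $f_n(x|\hat F_n)-\int k_{x,h_n}\,dF$ by $Ch_n^\beta$. For $x\in[h_n,1-h_n]$, Taylor's formula and (C3) give $|\int k_{x,h_n}\,dF-f(x)|\le Ch_n^\beta$. Since $h_n^\beta<2^\beta r_n$, the proof is complete. □

Both type II examples come from one construction. Let $I_1,I_2,\dots$ be a finite or infinite sequence of subintervals of $[0,1]$ of positive length. Let $\pi_i>0$ be weights such that
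$$
\sum_i\pi_i1_{I_i}\ \text{ converges uniformly on }[0,1]. \tag{A.14}
$$
Put $g_i(u,v)=\pi_i|I_i|^{-1}1_{[u<v,\ u,v\in I_i]}$. Then $\sum_i\iint g_i=\frac12\sum_i\pi_i|I_i|<\infty$.

**Lemma 4.** *Assume (A.14), and let $f\in\mathcal F_\beta$.*

*(i). A type II model with $g\le C\sum_ig_i$ is kernel-free at every $x\in(0,1)$. So is a type I model whose inspection time has a density.*

*(ii). Let $g$ be the density proportional to $\sum_ig_i$. If $x\in(0,1)$ and $\operatorname{dist}(x,I_i)\le A|I_i|$, there is an estimator $T_n$ with*
$$
\mathbb E(T_n-f(x))^2\le C\Big(|I_i|^{2\beta}+\frac1{n\pi_i|I_i|^2}\Big).
$$
*The constant may depend on $A$ and $f$, but not on $n$, $i$ or $x$.*

*Proof.* (i). Let $\Gamma$ be the one of the cells $[0,U]$, $(U,V]$, $(V,1]$ that contains $X$, and put $e_s=1_\Gamma(s)/F(\Gamma)$. Then
$$
K(x|F,h,Y)=\int k_{x,h}(s)f(s)\,e_s\,ds .
$$
It suffices to show that $s\mapsto e_s$ is continuous from $(0,1)$ into $L_2(P_f)$. Minkowski's inequality then gives $K\to f(x)e_x$ in $L_2$ for every compactly supported density $k$.

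For fixed $z=v-u$, the set of $u$ with $s\in(u,v]$ has measure at most $z$. Integrating over $0<z\le|I_i|$ gives
$$
\iint\frac{1_{(u,v]}(s)}{v-u}\,g_i(u,v)\,du\,dv\le\pi_i1_{I_i}(s). \tag{A.15}
$$
Hence $\mathbb Ee_s^2\le1/F(s)+1/(1-F(s))+C\sum_i\pi_i1_{I_i}(s)<\infty$.

For $s<s'$,
$$
\mathbb E(e_s-e_{s'})^2=\iint\sum_{\Gamma}\frac{(1_\Gamma(s)-1_\Gamma(s'))^2}{F(\Gamma)}\,g(u,v)\,du\,dv,
$$
where the sum runs over the three cells determined by $(u,v)$. The two outer cells contribute at most
$$
\frac{P(s\le U<s')}{F(s)}+\frac{P(s\le V<s')}{1-F(s')}.
$$
This tends to zero as $s'-s\to0$ within a compact subset of $(0,1)$. The type I model has only these two cells, with $U=V$, so its case is proved.

The middle cell contributes at most $C\sum_iR_i$, where
$$
R_i=\iint\frac{(1_{(u,v]}(s)-1_{(u,v]}(s'))^2}{v-u}\,g_i\,du\,dv
\le\frac{2\pi_i}{|I_i|}\int_0^1\frac{z\wedge(s'-s)}{z}\,dz .
$$
Thus each $R_i$ tends to zero as $s'-s\to0$. By (A.15), we also have $R_i\le\pi_i(1_{I_i}(s)+1_{I_i}(s'))$. Condition (A.14) now gives $\sum_iR_i\to0$.

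(ii). Write $I=I_i$, with endpoints $u_0<v_0$. Let $\chi$ be the polynomial of degree at most $m$ such that
$$
\int_0^1z(1-z)\chi(z)z^l\,dz=\Big(\frac{x-u_0}{|I|}\Big)^l,\qquad l=0,\dots,m .
$$
It exists because the matrix of this linear system is positive definite, and its coefficients are bounded in terms of $A$ and $m$. For $s=u_0+z|I|$ with $0\le z\le1$, put $\phi(s)=|I|^{-1}z(1-z)\chi(z)$.

The function $\phi$ vanishes at the endpoints of $I$, and $|\phi'|\le C|I|^{-2}$. Integration against $\phi$ evaluates polynomials of degree at most $m$ at $x$. By Taylor's formula, $|\int_I\phi f-f(x)|\le C|I|^\beta$.

Set $\Phi(u,v)=(\phi'(u)-\phi'(v))/|I|$ for $u<v$ in $I$, and $\Phi=0$ elsewhere. For $s\in I$,
$$
\iint_{u<s\le v}\Phi(u,v)\,du\,dv=\frac{(v_0-s)\phi(s)+(s-u_0)\phi(s)}{|I|}=\phi(s).
$$
Therefore the estimator
$$
T_n=\frac1n\sum_{l=1}^n\gamma_l\,\frac{\Phi(U_l,V_l)}{g(U_l,V_l)}
$$
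has mean $\int_I\phi f$. For $u<v$ in $I$ we have $|\Phi|\le C|I|^{-3}$, $F(v)-F(u)\le C|I|$ and $g\ge c\pi_i/|I|$. Hence
$$
n\operatorname{Var}T_n\le\iint\frac{\Phi^2(u,v)\,(F(v)-F(u))}{g(u,v)}\,du\,dv\le\frac{C}{\pi_i|I|^2}.
$$
This proves (ii). □

**Proof of Theorem 3.** In both parts, (c) clearly implies (a).

(i). Assume (a), at the point $x$ and under $f$. Since $\mathbb EK\to f(x)$, the quantity $\|fk_{x,h}\|_{Q,f}^2$ has the same finite limit for $k=k^0$, $k^1$ and $\bar k$. By the parallelogram law,
$$
\|f\psi_{x,h}\|_{Q,f}^2=2\|fk^0_{x,h}\|_{Q,f}^2+2\|fk^1_{x,h}\|_{Q,f}^2-4\|f\bar k_{x,h}\|_{Q,f}^2\to0 .
$$
Continuity and positivity of $f$ give $|(f-f(x))\psi_{x,h}|\le o(1)\,f\bar k_{x,h}$. Monotonicity of the seminorm then implies $\|\psi_{x,h}\|_Q\to0$. By Lemma 1, $\tau_j\to0$, which is (b) by (A.1).

Assume (b). Then $\bar\tau_j=\sup_{i\ge j}\tau_i$ decreases to zero. For integers $p\ge2$ and $t\ge0$, consider the intervals of $\mathcal D_{p(t+1)}$ whose first $t$ digits in base $2^p$ are nonzero and whose next digit is zero. Give each of them the weight $2^{-p}\bar\tau_{pt}$.

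For fixed $p$, these intervals, over all $t$, are disjoint. If the finitely many intervals with $p,t\le R$ are removed, the rest of the series in (A.14) is at most $2^{-R}\bar\tau_0+\bar\tau_R$ everywhere. Thus (A.14) holds, and the model of Lemma 4(ii) is kernel-free on $(0,1)$.

Let $E_p$ be the set of $x\in(0,1)$ having a base $2^p$ expansion with no zero digit. Up to one point, this is a self-similar set of Hausdorff dimension $\log(2^p-1)/\log2^p$. So $\bigcup_pE_p$ has dimension one.

For $x\in E_p$, take $t=\lfloor j_n/p\rfloor$. Let $I$ be the interval whose digits are the first $t$ digits of $x$ followed by zero, and let $\pi$ be its weight. Then
$$
\operatorname{dist}(x,I)\le2^p|I|,\qquad 2^{-p}h_n\le|I|\le h_n,\qquad \pi\ge2^{-p}\tau_{j_n}.
$$
By Lemma 4(ii) and (A.1), there is an estimator of $f(x)$ with mean squared error $O(h_n^{2\beta})=O(r_n^2)$. This proves (c).

(ii). Theorem 1, with $w\equiv1$ and $k=k^0$, shows that (a) implies (b).

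Under (b), (A.2) gives $\sum_j\tau_j<\infty$. Take all dyadic intervals, and give those of $\mathcal D_j$ the weight $\tau_j$. Then (A.14) holds, so the model of Lemma 4(ii) is kernel-free on $(0,1)$. Apply that lemma to the interval of $\mathcal D_{j_n}$ containing $x$. By (A.1), the mean squared error is $O(r_n^2)$, which proves (c). □

**Proof of Theorem 4.** (i). Conditional independence gives
$$
\mathbb EK^2=\mathbb E[k_{x,h}(X)k_{x,h}(X')]
=\int k_{x,h}^2\,\rho f+\mathbb E[k_{x,h}(X)k_{x,h}(X');\,X\ne X'] .
$$
Using a regular conditional distribution, put $\rho_l(s)=P(0<|X'-s|\le1/l\mid X=s)$. Then $\rho_l(s)\downarrow0$ for every $s$. When $2h\le1/l$, the last expectation is at most $h^{-1}(\sup k)\int k_{x,h}\,\rho_lf$.

Almost every $x\in(0,1)$ is a Lebesgue point of $\rho f$ and of all the $\rho_lf$. At such a point,
$$
\limsup_{h\to0}\Big|h\,\mathbb EK^2-\rho(x)f(x)\int k^2\Big|\le(\sup k)\,\rho_l(x)f(x).
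$$
Let $l\to\infty$. Since $\mathbb EK$ is bounded, (i) follows.

(ii). At such a point with $\rho(x)=0$, part (i) applied to $\bar k$ gives $\|\psi_{x,h}\|_Q^2=o(1/h)$. By Lemma 1, $\tau_j2^{-j}\to0$. The claim follows from (A.1) with $\alpha=1$.

(iii). By (A.1), $\tau_j2^{-j}\to0$. Hence (A.3) holds with $w(h)=1/h$, and Theorem 2 applies. The sequence (A.13) tends to zero, so $J<\infty$ almost surely. The law of $X$ given $Y$ then has a density, and $\rho=0$. □
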